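# Selection Bias and Neutral Acceptance in Accelerated Stochastic Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In accelerated stochastic search, the acceptance test decides which gradient estimates enter the momentum. We show that this selection alone can cause divergence. For every Armijo fraction $\theta\neq1/2$, there is a planar quadratic with a symmetric unbiased oracle, exact with probability arbitrarily close to one, on which Safeguarded Accelerated Adaptive Search diverges exponentially in expectation. With the test switched off, the same iteration converges at the accelerated rate. We characterize the first-order tests that preserve the mean direction under all symmetric errors: they are exactly the functions of the Armijo margin at $\theta=1/2$. Weighting trials by this margin gives an accelerated method that needs no moment assumption and no knowledge of the error law. If the symmetric error has norm at most $\sigma$ with probability at least $p>0$, the method uses $O\big((\sqrt{LR^2/\varepsilon}+\sigma^2R^2/\varepsilon^2)/p\big)$ trials on smooth convex objectives. This bound is optimal in high dimension. Without function values, the second term requires $1/p^2$ in place of $1/p$.

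## 1 Introduction

Stochastic adaptive search draws an estimate $G$ of $g=\nabla\phi(y)$ and accepts the step $y-\gamma G$ when

$$\phi(y-\gamma G)\le\phi(y)-\theta\gamma\|G\|^2,\qquad\theta\in(0,1).\tag{1}$$

A rejected estimate is discarded and a new one is drawn [CS18, BCS21, JSX24]. Accelerated backtracking traditionally takes $\theta=1/2$. Zhang, Liao, Han and Guo [ZLHG26] leave $\theta$ free and construct the momentum from a second fraction $\theta_{\rm m}\le\theta$. Their method, Safeguarded Accelerated Adaptive Search (SAAS), draws on the momentum of AGNES [GSW24], which accelerates under unbiased multiplicative noise of any finite level.

The two ingredients rest on different properties of the oracle. AGNES relies on cancellation between errors, while (1) keeps or discards an estimate according to its error. The analysis of SAAS uses only error magnitudes and therefore stops at a noise-dependent accuracy. Its experiments, however, show that symmetric errors with the same norm distribution and different directions behave differently. We ask what the test does to the mean of the accepted estimates, and which tests are safe to combine with momentum.

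As $\gamma\downarrow0$, condition (1) becomes $\langle g,G\rangle\ge\theta\|G\|^2$, that is,

$$\big\|G-g/(2\theta)\big\|\le\|g\|/(2\theta).$$

This ball is centered at the gradient only when $\theta=1/2$. For any other fraction it can contain $g+e$ and exclude $g-e$. The accepted mean is then rotated away from $g$. A descent method tolerates this rotation, but momentum can amplify it without bound.

At $\theta=1/2$, the margin of the test is proportional to

$$S:=2\langle g,G\rangle-\|G\|^2=\|g\|^2-\|G-g\|^2.\tag{2}$$

The middle expression can be measured with one additional function value. The last depends on the size of the error and not on its sign. The half-scale margin can therefore suppress inaccurate estimates without biasing the others. We use it to define *Half-scale Weighted Accelerated Search* (HWAS).

### 1.1 Problem setting and oracle models

**Assumption 1 (Objective).** The function $\phi:\mathbb R^n\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $0\le\mu\le L$. It attains its minimum $\phi^\star$ at a point $x^\star$ with $\|x_1-x^\star\|\le R$.

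**Assumption 2 (Symmetric first-order oracle).** A call at $y$ returns a fresh random vector $G=\tilde g(y)+e$. The law of $e$ may depend on $y$ and equals the law of $-e$. The center satisfies $\|\tilde g(y)-\nabla\phi(y)\|\le\epsilon_{\rm g}$.

**Assumption 3 (Zeroth-order oracle).** A call at $x$ returns $f(x)$ with $|f(x)-\phi(x)|\le\epsilon_{\rm f}$. The error may depend arbitrarily on the past.

Write $W=\|e\|$ and $[a]_+=\max\{a,0\}$. For $\sigma>0$, define

$$w_\sigma(S):=\frac{\sigma^2}{\sigma^2+[-S]_+},\qquad \bar w(\sigma):=\inf_y\ \mathbb E\,w_\sigma\big(\|\tilde g(y)\|^2-W^2\big).\tag{3}$$

For a target $0<\varepsilon\le LR^2$, put $D:=\min\{R,\sqrt{\varepsilon/\mu}\}$, with $D=R$ when $\mu=0$.

**Remark 1 (First-order errors).** Assumption 2 requires no moment, density or isotropy. The parameter $\epsilon_{\rm g}$ bounds only the displacement of the center. If

$$\mathbb P\{W^2\le\|\tilde g(y)\|^2+\sigma^2\}\ge p\quad\text{for every }y,\tag{4}$$

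then $\bar w(\sigma)\ge p/2$. Condition (4) covers additive and multiplicative errors, and $p$ may be arbitrarily small.

### 1.2 Contributions

- We characterize the first-order acceptance rules that preserve the mean direction under symmetric errors. Among Armijo rules, only $\theta=1/2$ qualifies (Theorem 1).
- We show that rejection can turn accelerated convergence into exponential divergence (Theorem 2). For general unbiased noise, no linear-span method that discards nondescent estimates retains the accelerated exponent (Proposition 1).
- We prove a dimension-free trial bound for HWAS that holds simultaneously for every $\sigma$ (Theorem 3). Lower bounds allowing exact function values match it up to constants when $\mu=0$, and up to a logarithm in the accelerated term when $\mu>0$ (Theorem 4). At high accuracy, the harmonic mean of the squared error takes the place of the variance (Corollary 1).

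## 2 Algorithm: Half-scale Weighted Accelerated Search

### 2.1 Parameterized momentum and Lyapunov function

We use the momentum of [ZLHG26] with its parameter $\vartheta_{\rm m}$ set to zero. Start from $z_1=x_1$ and a positive $\eta_1\ge\mu$. Given step sizes $\gamma_k$, put $h_k=2\theta_{\rm m}\gamma_k$, assume $\mu h_k<1$, and define $\alpha_k\in(0,1)$ by

$$\frac{\alpha_k^2}{h_k}=\eta_{k+1}=(1-\alpha_k)\eta_k+\alpha_k\mu,\qquad\beta_k=\frac{\alpha_k\mu}{\eta_{k+1}}.\tag{5}$$

With an estimate $G_k$ of $g_k=\nabla\phi(y_k)$, the updates are

$$\begin{aligned}y_k&=x_k+\frac{\alpha_k(1-\beta_k)}{1-\alpha_k\beta_k}(z_k-x_k),\qquad x_{k+1}=y_k-\gamma_kG_k,\\ z_{k+1}&=(1-\beta_k)z_k+\beta_ky_k-\frac{h_k}{\alpha_k}G_k.\end{aligned}\tag{6}$$

Let $\Phi_k=\phi(x_k)-\phi^\star+\frac{\eta_k}2\|z_k-x^\star\|^2$ and $d_k=(1-\beta_k)z_k+\beta_ky_k-x^\star$. The next estimates are standard [Nes04, ZLHG26].

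**Lemma 1 (One-step recursion).** *For every $k$ and every $G_k$,*

$$\phi(y_k)-\phi^\star-\alpha_k\langle g_k,d_k\rangle+\tfrac{\eta_{k+1}}2\|d_k\|^2\le(1-\alpha_k)\Phi_k,\tag{7}$$

$$\Phi_{k+1}\le(1-\alpha_k)\Phi_k+\phi(x_{k+1})-\phi(y_k)+\tfrac{h_k}2\|G_k\|^2-\alpha_k\langle G_k-g_k,d_k\rangle.\tag{8}$$

*If $\mu=0$, then*

$$\tfrac12\sqrt{h_k}\le\eta_{k+1}^{-1/2}-\eta_k^{-1/2}\le\sqrt{h_k}.\tag{9}$$

*Proof.* The definition of $y_k$ gives $\alpha_kd_k=(1-\alpha_k)(y_k-x_k)+\alpha_k(y_k-x^\star)$. By strong convexity,

$$\phi(y_k)-\phi^\star-\alpha_k\langle g_k,d_k\rangle\le(1-\alpha_k)(\phi(x_k)-\phi^\star)-\tfrac{\alpha_k\mu}2\|y_k-x^\star\|^2.$$

Convexity of the squared norm gives

$$\eta_{k+1}\|d_k\|^2\le(1-\alpha_k)\eta_k\|z_k-x^\star\|^2+\alpha_k\mu\|y_k-x^\star\|^2.$$

These two bounds prove (7). Expanding the squared norm of $z_{k+1}-x^\star=d_k-(h_k/\alpha_k)G_k$ then gives (8). For $\mu=0$, the difference in (9) equals $\sqrt{h_k}/(1+\sqrt{1-\alpha_k})$. ∎

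### 2.2 Neutral acceptance rules

A short probe along $G$ reveals $\langle g,G\rangle$. A *first-order rule* is a Borel function $w:\mathbb R\times(0,\infty)\to[0,1]$. It assigns to $G\ne0$ the weight, or acceptance probability, $w(\langle g,G\rangle,\|G\|^2)$. We call the rule *neutral* if $\mathbb E[wG]$ is a multiple of $g$ for every $g$ and every bounded law of $G$ symmetric about $g$.

**Theorem 1 (Neutral rules).** *Let $n\ge2$. A first-order rule is neutral if and only if $w(a,b)=w_0(2a-b)$ for some function $w_0$. In particular, for any $\tau\ge0$, the relaxed Armijo rule $\mathbf 1\{a\ge\theta b-\tau\}$ is neutral if and only if $\theta=1/2$.*

*Proof.* Suppose $w(a,b)=w_0(2a-b)$, and give $G=0$ the weight $w_0(0)$. By (2), the weight is an even function of $G-g$. Hence $\mathbb E[wG]=\mathbb E[w]\,g$.

Conversely, let $w$ be neutral. Take $S\in\mathbb R$ and $b,b'>0$ with $S^2<bb'$. There are linearly independent vectors $G,G'$ with $\|G\|^2=b$, $\|G'\|^2=b'$ and $\langle G,G'\rangle=S$. The uniform law on this pair is symmetric about $g=(G+G')/2$. Its weighted mean is a multiple of $g$ only if the two weights agree, so

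$$w\big((b+S)/2,\,b\big)=w\big((b'+S)/2,\,b'\big).$$

Any two values of $b$ can be compared with one sufficiently large $b'$. The left side therefore depends only on $S$.

Finally, the Armijo rule reads $S\ge(2\theta-1)b-2\tau$. This is independent of $b$ exactly when $\theta=1/2$. ∎

### 2.3 Weighted trials

HWAS uses the neutral rule $w_r$ from (3). Its continuity makes it tolerant of errors in the measured margin. For a probe length $\ell>0$, define

$$\widehat S:=2\|G\|\left(\frac{f(y)-f(y-\ell G/\|G\|)}{\ell}+2L\ell\right)-\|G\|^2,\tag{10}$$

with $\widehat S=0$ if $G=0$. The inequality $\widehat S\ge0$ is the observed form of test (1), with $\theta=1/2$, $\gamma=\ell/\|G\|$ and relaxation $2L\ell^2$.

**Algorithm 1 (HWAS).** *Input:* $x_1,L,\mu,R,\varepsilon$.

1. **Schedule.** Use (5) with $\gamma_k=1/L$, $\theta_{\rm m}=1/8$ and $\eta_1=L$. Set $E_1=LR^2$ and $E_{k+1}=(1-\alpha_k)E_k$. Let $N$ be the first index with $E_{N+1}\le\varepsilon/8$, and put
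$$\Gamma_k=\sqrt{LE_{k+1}},\qquad\frac1\varrho=\sum_{k=1}^N\frac1{\Gamma_k},\qquad r_k^2=\varrho\,\Gamma_k,\qquad\ell=\frac{\varrho}{1000L}.$$
2. For $k=1,\dots,N$:
   - **Prediction.** Form $y_k$, query $f(y_k)$, and set $m\gets10$, $G_k\gets0$.
   - **Weighted trials.** While $m>0$, draw $G$ at $y_k$, compute $\widehat S$, and set
   $$a\gets\min\{w_{r_k}(\widehat S),m\},\qquad G_k\gets G_k+aG/10,\qquad m\gets m-a.$$
   - **Update.** Compute $x_{k+1}$ and $z_{k+1}$ from (6).
3. Return $x_{N+1}$.

Each trial uses one gradient estimate and one function value. The schedule does not depend on the error law.

**Lemma 2 (Weighted estimate).** *Suppose Assumptions 1–3 hold with $\epsilon_{\rm g}\le L\ell$ and $\epsilon_{\rm f}\le L\ell^2/4$. Run the weighted trials at a point $y$ with a scale $r\ge1000L\ell$. Put $g=\nabla\phi(y)$ and $B^2=\|g\|^2+r^2$. The resulting estimate has the form $g+M+b$, where, conditionally on the past,*

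$$\mathbb EM=0,\qquad\mathbb E\|M\|^2\le B^2/9,\qquad\|b\|\le16L\ell B^2/r^2\quad\text{a.s.}$$

*The conditional expected number of trials is at most $11/\bar w(r)$.* *(Proof in the appendix)*

## 3 Complexity analysis

### 3.1 The cost of rejection

We first consider SAAS with $\mu=0$ and exact function values. The relaxation and the gradient-norm threshold are zero, and the optional model-consistency test is off. This is the configuration of the neural-network comparison in [ZLHG26] without function-value noise.

Trial $t$ forms $y$ from (5)–(6) with a step $\hat\gamma_t\le\gamma_{\max}$ and tests (1). On acceptance it applies (6) and sets $\hat\gamma_{t+1}=\min\{\nu_{\rm inc}\hat\gamma_t,\gamma_{\max}\}$. On rejection it keeps the state and sets $\hat\gamma_{t+1}=\nu_{\rm dec}\hat\gamma_t$. Here $0<\nu_{\rm dec}<1<\nu_{\rm inc}$. Let $x^{(t)}$ be the main iterate after $t$ trials.

**Theorem 2 (Divergence caused by the test).** *Fix $0<\theta_{\rm m}<\theta<1$ with $\theta\ne1/2$, and fix $\eta_1,\hat\gamma_1,\gamma_{\max},\nu_{\rm inc},\nu_{\rm dec}$. Let $q\in(0,1/2]$ satisfy*

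$$(1-q)\ln\nu_{\rm inc}+q\ln\nu_{\rm dec}>0.\tag{11}$$

*There are $\lambda>0$ and a symmetric unbiased oracle for $\phi(x)=\frac\lambda2\|x\|^2$ on $\mathbb R^2$ with the following properties. The oracle is exact with probability at least $1-2q$, and always satisfies $\|G-g\|^2\le(\theta^{-1}-1)\|g\|^2$. For every $x_1\ne0$:*

1. *SAAS satisfies $\liminf_t t^{-1}\ln\mathbb E\phi(x^{(t)})>0$. If $q=1/2$, then also $\liminf_t t^{-1}\ln\phi(x^{(t)})>0$ almost surely.*
2. *If every trial is accepted, the same iteration satisfies $\mathbb E\phi(x^{(t)})=O(t^{-2})$.*
3. *If the test is kept and momentum is removed, so that $y_k=x_k$, then $\phi(x^{(t)})\to0$ geometrically almost surely.*

*(Proof in the appendix)*

**Remark 2 (Scope of the example).** Condition (11) is the usual requirement that step sizes recover after rejections. It holds for all small $q$, so the relative variance can be arbitrarily small. The theorem covers every $\theta_{\rm m}<\theta$, so no margin between the two fractions prevents the effect. It does not contradict the general convex theorem of [ZLHG26], which assumes uniformly bounded mean errors and a bounded auxiliary trajectory.

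**Remark 3 (Other tests).** The appendix records two variants. First, divergence in expectation holds for every non-neutral first-order rule that is scale invariant and always accepts exact gradients. Neutrality is thus necessary within this class. Second, curvature raises the effective fraction in (1) to $\theta+\gamma\lambda/2$, and a step-dependent oracle can exploit this even at $\theta=1/2$. For this reason HWAS uses a short probe and a continuous weight.

For general unbiased noise, redesigning the momentum cannot restore the accelerated order. Call a method *discarding* if each query point $y_{t+1}$ lies in $y_1$ plus the span of those $G_s$, $s\le t$, with $\langle\nabla\phi(y_s),G_s\rangle>0$. By convexity, this includes every linear-span method that uses only estimates passing (1).

**Proposition 1 (Discarding methods).** *Let $\rho>1$, $0<\mu<L$, $t\ge1$, and*

$$\varsigma=\frac{\pi}{2\left(\pi-\arcsin\frac{\rho-1}{\rho+1}\right)}\in\left(\tfrac12,1\right).$$

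*There are an $L$-smooth, $\mu$-strongly convex quadratic, a point $y_1\ne x^\star$, and an unbiased oracle with $\mathbb E\|G\|^2\le\rho\|g\|^2$ such that every discarding method satisfies, on every path,*

$$\|y_{t+1}-x^\star\|\ge\left(\frac{(\rho L/\mu)^\varsigma-1}{(\rho L/\mu)^\varsigma+1}\right)^t\|y_1-x^\star\|.$$

*(Proof in the appendix)*

Methods that keep every estimate reduce the expected error by a constant factor every $O(\rho\sqrt{L/\mu})$ calls to such an oracle [VBS19, GSW24]. Rejection raises the exponent of $L/\mu$ for every $\rho>1$, and that exponent tends to one as $\rho\to\infty$.

### 3.2 Strongly convex and general convex objectives

**Theorem 3 (Complexity of HWAS).** *The schedule of Algorithm 1 satisfies*

$$N\le1+\min\left\{12\sqrt{\frac{LR^2}\varepsilon},\ 2\sqrt{\frac L\mu}\ln\frac{8LR^2}\varepsilon\right\},\qquad\varrho\ge\frac{\varepsilon}{64D}.\tag{12}$$

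*Suppose Assumptions 1–3 hold with $\epsilon_{\rm g}\le L\ell$ and $\epsilon_{\rm f}\le L\ell^2/4$. Then $\phi(x_{N+1})-\phi^\star\le\varepsilon$ with probability at least $5/6$. The total number $T$ of trials satisfies*

$$\mathbb ET\le\inf_{\sigma>0}\ \frac{11}{\bar w(\sigma)}\left(N+\frac{\sigma^2}{\varrho^2}\right).\tag{13}$$

*(Proof in the appendix)*

**Remark 4 (Accuracy and confidence).** Under (4), the expected number of trials is

$$\underbrace{O\left(\frac1p\left[\sqrt{\frac{LR^2}\varepsilon}+\frac{\sigma^2R^2}{\varepsilon^2}\right]\right)}_{\mu=0},\qquad\underbrace{O\left(\frac1p\left[\sqrt{\frac L\mu}\ln\frac{8LR^2}\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\right]\right)}_{\mu>0}.$$

The case $\sigma=0$ follows by letting $\sigma\downarrow0$.

The oracle conditions hold when $\epsilon_{\rm g}\le c\varepsilon/D$ and $\epsilon_{\rm f}\le c\varepsilon^2/(LD^2)$, for an absolute constant $c>0$. The symmetric part of the error imposes no restriction on the target.

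For confidence $1-\delta$, take the output with the smallest observed value among $\lceil\ln(1/\delta)\rceil$ fresh runs. With that probability, its gap is at most $\varepsilon+2\epsilon_{\rm f}$.

**Remark 5 (Error geometry).** The four error profiles in [ZLHG26, Section 4.2] are symmetric and satisfy $W\le0.1\|g\|$ with probability $0.9$. Theorem 3 gives the same bound $O(\sqrt{L/\mu}\ln(8LR^2/\varepsilon))$ for all four, whatever the size of the remaining errors.

### 3.3 Lower bounds

A randomized method *solves* a class of oracles with $T$ gradient calls and $T_{\rm f}$ exact function values if it returns an $\varepsilon$-minimizer with probability at least $2/3$. This must hold in every dimension, for every objective satisfying Assumption 1 and every oracle in the class. The budgets are finite and independent of the dimension. Query points are unrestricted, and $T_{\rm f}$ may be arbitrarily large compared with $T$.

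**Theorem 4 (Lower bounds).** *Let $\varepsilon\le LD^2/1000$ and $s=16\varepsilon/D$. Consider oracles satisfying Assumption 2 with $\epsilon_{\rm g}=0$. For an absolute constant $c>0$:*

1. *Solving the class $\mathbb P\{W=0\}\ge p$ requires $T\ge c\sqrt{LD^2/\varepsilon}\,/p$.*
2. *Solving the class in which $W$ is stochastically dominated by a given random variable $V\ge0$ requires $T\ge c\big/\mathbb E[s^2/(s^2+V^2)]$.*
3. *If $T_{\rm f}=0$ and $p\le1/2$, solving the class $\mathbb P\{W\le\sigma\}\ge p$ requires $T\ge c\,\sigma^2D^2/(p^2\varepsilon^2)$.*

*(Proof in the appendix)*

**Corollary 1 (Minimax complexity).** *In the setting of Theorem 4, with function values allowed:*

1. *For $\mu=0$, the least $T$ that solves the class $\mathbb P\{W\le\sigma\}\ge p$ is*
$$\Theta\left(\frac1p\left[\sqrt{\frac{LR^2}\varepsilon}+\frac{\sigma^2R^2}{\varepsilon^2}\right]\right).$$
2. *Let $\mu\ge0$ and $H:=1/\mathbb E[V^{-2}]>0$. For all sufficiently small $\varepsilon$, the least $T$ that solves the class dominated by $V$ is $\Theta(HD^2/\varepsilon^2)$.*

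*The constants are absolute, and HWAS attains both orders.*

*Proof.* Stop HWAS after six times the bound (13). By Markov's inequality, it still succeeds with probability at least $2/3$.

For the first claim, use Remark 4 and parts 1 and 2 of Theorem 4. In part 2, take $V=\sigma$ with probability $p$ and let its other value tend to infinity.

For the second, monotone convergence gives a fixed $\sigma>0$ with $\bar w(\sigma)\ge\mathbb E[\sigma^2/(\sigma^2+V^2)]\ge\sigma^2/(2H)$. Thus $\mathbb ET\le22H(N/\sigma^2+\varrho^{-2})$, and $N=o(D^2/\varepsilon^2)$ as $\varepsilon\downarrow0$. The lower bound follows from $\mathbb E[s^2/(s^2+V^2)]\le s^2/H$. ∎

## 4 Related work

**Probabilistic models and adaptive search.** The nonaccelerated analyses in [CS18, BCS21, JSX24] require accuracy with a fixed probability and do not rely on cancellation. Accelerated step search has been analyzed under decaying mean-square errors [NST25], and under persistent errors above a noise-dependent accuracy [ZLHG26]. For symmetric errors, Theorem 3 removes that accuracy restriction, the moment and corruption bounds, and the bounded-trajectory assumption. In exchange, HWAS takes $L$ and $R$ as inputs. Correlation between a line-search step size and its sample is a known source of bias in stochastic gradient descent [VDB22]. In Theorem 2, function values are exact and the search converges without momentum, so the failure comes from combining the two.

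**Symmetric and heterogeneous noise.** Nonlinear updates for symmetric errors go back to Polyak and Tsypkin [PT79]; see [ABJK25] for recent nonconvex guarantees. The closest accelerated result we know is that of Puchkin, Gorbunov, Kutuzov and Gasnikov [PGKG24]. Using medians and clipping, they recover the finite-variance rate of [Lan12] up to logarithms, under polynomial bounds on the coordinate densities and with a dimension-dependent variance. They also allow some asymmetry. Theorem 3 needs no density or tail bound, and its dependence on $p$ is unattainable from gradients alone. Weighting data by their noise levels is classical, and is studied for gradient sources of known quality in [SCS15]. Here identity (2) supplies the weights sample by sample.

**Rotational errors and lower bounds.** Instability under circulatory forces is classical in mechanics [Mer97] and has been shown for Nesterov's differential equation [OAP25]. Vasin and Gasnikov [VG26] use rotated gradients to prove a lower bound under deterministic relative errors. Proposition 1 is a reduction to their theorem. The new point is that an acceptance test produces such rotations from unbiased noise. Part 1 of Theorem 4 adapts the smoothed maximum construction of [GN15] and the random rotation argument of [WS16].

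## 5 Conclusion

The search fraction determines the center of the acceptance region as well as the certified decrease. Moving it away from $1/2$ can rotate the accepted mean, and momentum can turn a small rotation into divergence. The half-scale margin is the only first-order statistic that avoids this for all symmetric errors. Used as a weight, it gives the optimal trial complexity for smooth convex objectives under a single quantile condition.

Three questions remain. We do not know whether $L$ can be learned by step search at no loss in (13). Almost-sure divergence in Theorem 2 is proved only for $q=1/2$. For $\mu>0$, our lower bound does not include the logarithm in the accelerated term.

## A Proofs

### A.1 Auxiliary results

**Proof of Lemma 2.**

*Step 1: One trial.* Put $\tilde g=\tilde g(y)$, $\tilde B^2=\|\tilde g\|^2+r^2$ and

$$S=2\langle\tilde g,G\rangle-\|G\|^2=\|\tilde g\|^2-W^2.$$

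For a unit vector $u$, convexity and smoothness place $[\phi(y)-\phi(y-\ell u)]/\ell-\langle g,u\rangle$ in $[-L\ell/2,0]$. The function errors change this quantity by at most $L\ell/2$. Replacing $g$ by $\tilde g$ changes it by at most $L\ell$. Hence

$$0\le\widehat S-S\le7L\ell\|G\|.$$

Write $w=w_r(S)$ and $\hat w=w_r(\widehat S)$. Then $w\le\hat w\le1$ and $1/w-1/\hat w\le7L\ell\|G\|/r^2$. Also

$$W^2\le\|\tilde g\|^2+r^2(1/w-1)\le\tilde B^2/w,\qquad\|G\|\le\|\tilde g\|+W\le2\tilde B/\sqrt w.$$

It follows that

$$wW^2\le\tilde B^2,\qquad(1-w/\hat w)W=w(1/w-1/\hat w)W\le14L\ell\tilde B^2/r^2.\tag{14}$$

*Step 2: The weighted sum.* Let $m_i$ be the remaining weight before trial $i$, with $m_i=0$ after termination. Put $a_i=\min\{\hat w_i,m_i\}$ and $a_i^\circ=\min\{w_i,m_i\}$. Then $(w_i/\hat w_i)a_i\le a_i^\circ\le a_i$.

Every trial but the last has $a_i=\hat w_i\ge w_i$. The sum of the $w_i$ over all performed trials is therefore at most $11$. The $w_i$ are i.i.d. and positive, with mean at least $\bar w(r)$. Wald's identity gives almost-sure termination and the bound on the number of trials.

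Define

$$M=\frac1{10}\sum_ia_i^\circ e_i,\qquad b=\tilde g-g+\frac1{10}\sum_i(a_i-a_i^\circ)e_i.$$

Since $\sum_ia_i=10$, the estimate equals $g+M+b$. The value $m_i$ is fixed before $e_i$ is drawn, and $w_i$ is even in $e_i$. By (14), the terms $a_i^\circ e_i$ are thus bounded martingale differences, and

$$\sum_i(a_i^\circ W_i)^2\le\tilde B^2\sum_ia_i^\circ\le10\tilde B^2.$$

Hence $\mathbb EM=0$ and $\mathbb E\|M\|^2\le\tilde B^2/10$. The second bound in (14) gives $\|b\|\le L\ell+14L\ell\tilde B^2/r^2$. Finally, $\tilde B\le B+L\ell\le1.001B$ and $r\le B$, which yield the stated constants. ∎

For the next lemma and the proof of Theorem 2, identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3 (Growth under a rotated gradient).** *Run (5)–(6) with $\mu=0$, $x_1\ne0$ and $G_k=\lambda\zeta_ky_k$, where $\lambda>0$ and $\zeta_k\in\mathbb C$. Suppose there are $\omega\in\mathbb C$ with $|\omega|=1$ and $\kappa>0$ such that, for every $k$,*

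$$\operatorname{Re}\omega\ge\kappa,\qquad\operatorname{Re}(\omega\zeta_k)\le-\kappa|\zeta_k|,\qquad\gamma_k\lambda|\zeta_k|\le\min\{2\theta_{\rm m}\kappa^2,\ 1/(2\theta_{\rm m})\}.$$

*Then*

$$|x_{k+1}|^2\ge\frac{\kappa^2\alpha_k\eta_{k+1}}{4\eta_1}\,|x_1|^2\prod_{j=1}^k\left(1+\kappa\sqrt{h_j\lambda|\zeta_j|}\right).$$

*Proof.* Put $Q_k=\operatorname{Re}(\omega\bar x_kz_k)$, so that $Q_1\ge\kappa|x_1|^2$. Suppress the index $k$ and write $a=h/\alpha$. The updates are

$$y=(1-\alpha)x+\alpha z,\qquad x^+=(1-\gamma\lambda\zeta)y,\qquad z^+=z-a\lambda\zeta y.$$

They give

$$\overline{x^+}z^+=(1-\alpha)\bar xz+\alpha|z|^2-a\lambda\zeta|y|^2-\gamma\lambda\bar\zeta\,\bar yz+a\gamma\lambda^2|\zeta|^2|y|^2.$$

Let $P=\alpha|z|^2+a\lambda|\zeta||y|^2$. Then $P\ge2\sqrt{h\lambda|\zeta|}\,|y||z|$, and the step restriction gives $\gamma\lambda|\zeta||y||z|\le\kappa P/2$. Multiplying the identity by $\omega$ and taking real parts yields

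$$Q^+\ge(1-\alpha)Q+\kappa P/2.\tag{15}$$

In particular, every $Q_k$ is positive. Since $|y||z|\ge\operatorname{Re}(\omega\bar yz)\ge(1-\alpha)Q$, we obtain

$$Q^+\ge(1-\alpha)\big(1+\kappa\sqrt{h\lambda|\zeta|}\big)Q.\tag{16}$$

Next, $h\lambda|\zeta|\le1$ and (15) give

$$\alpha|z^+|^2\le2\alpha|z|^2+2(h\lambda|\zeta|)\,a\lambda|\zeta||y|^2\le2P\le4Q^+/\kappa.$$

Therefore $|x^+|^2\ge(Q^+)^2/|z^+|^2\ge\kappa\alpha Q^+/4$. Iterate (16) and use $\prod_{j\le k}(1-\alpha_j)=\eta_{k+1}/\eta_1$. ∎

**Lemma 4 (Scalar queries).** *Let $v$ be a rotation-invariant random vector in $\mathbb R^d$ with $\mathbb E\|v\|^2=1$. Suppose $u_1,\dots,u_m$, with $m\le d$, are chosen sequentially from the earlier values $\langle v,u_i\rangle$ and a seed independent of $v$. If $\Pi$ is the orthogonal projection onto their span, then $\mathbb E\|\Pi v\|^2\le m/d$.*

*Proof.* By orthonormalizing the queries, and enlarging their span if necessary, we may assume that they are orthonormal. Given the seed and the earlier answers, the component of $v$ orthogonal to the earlier queries is rotation invariant in that subspace. By induction, the answers have the law of the first $m$ coordinates of $v$. ∎

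### A.2 Complexity results

**Proof of Theorem 2.**

*Step 1: The oracle.* Put $u=\operatorname{sign}(1-2\theta)\sqrt{\theta^{-1}-1}\,e^{i\pi/4}$. The oracle returns $G=\lambda\zeta y$, where $\zeta$ equals $1$, $1+u$ or $1-u$ with probabilities $1-2q$, $q$ and $q$. For $y\ne0$, test (1) is equivalent to

$$\operatorname{Re}\zeta\ge(\theta+\gamma\lambda/2)|\zeta|^2.\tag{17}$$

We have $\operatorname{Re}(1\pm u)-\theta|1\pm u|^2=\pm(1-2\theta)\operatorname{Re}u$, and $(1-2\theta)\operatorname{Re}u>0$. Thus, for small $\lambda$ and all $\gamma\le\gamma_{\max}$, the test rejects exactly when $\zeta=1-u$.

Consider the formal run that follows this decision rule. For each finite sequence of multipliers, its trial point is $x_1$ times a polynomial in $\lambda$ that equals one at $\lambda=0$. Choose $\lambda$ outside the countable set of roots of these polynomials. No trial point then vanishes, and the formal run is the run of SAAS.

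*Step 2: Step sizes.* Put $U_t=\ln(\gamma_{\max}/\hat\gamma_t)$. Then $U_{t+1}=[U_t-X_t]_+$, where the $X_t\in\{\ln\nu_{\rm inc},\ln\nu_{\rm dec}\}$ are i.i.d. Their mean is positive by (11). With $\Sigma_t=X_1+\dots+X_t$, the strong law gives

$$U_{t+1}=\max\Big\{U_1-\Sigma_t,\ \max_{1\le j\le t}(\Sigma_j-\Sigma_t)\Big\}=o(t)\quad\text{a.s.}$$

Summing $U_{j+1}\le U_j-X_j+\mathbf 1\{U_{j+1}=0\}\ln\nu_{\rm inc}$ gives

$$\#\{j\le t:U_{j+1}=0\}\ge(\Sigma_t-U_1)/\ln\nu_{\rm inc}.$$

Each such trial is accepted with a step of at least $\gamma_{\max}/\nu_{\rm inc}$. Almost surely, these trials have lower density at least $\mathbb EX_1/\ln\nu_{\rm inc}>0$.

*Step 3: Divergence.* Condition on the sequence $\mathcal A$ of acceptance decisions. This fixes all step sizes and momentum coefficients. The accepted multipliers are independent, with the nonreal mean

$$\zeta_*=1+qu/(1-q).$$

By linearity, the conditional means of $x_k$ and $z_k$ satisfy (6) with the constant multiplier $\zeta_*$.

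The real functionals $\omega\mapsto\operatorname{Re}\omega$ and $\omega\mapsto\operatorname{Re}(\omega\zeta_*)$ are linearly independent. Hence suitable $\omega$ and $\kappa$ exist, and Lemma 3 applies for small $\lambda$.

Let $k$ be the number of acceptances in $t$ trials. By (9), $\eta_{k+1}$ is at least a constant times $t^{-2}$. Step 2 then gives $\alpha_k=\sqrt{h_k\eta_{k+1}}\ge e^{-o(t)}$. It also shows that the product in Lemma 3 grows exponentially. For a deterministic $c_0>0$,

$$\liminf_t\ t^{-1}\ln\big|\mathbb E[x^{(t)}\mid\mathcal A]\big|^2\ge c_0\quad\text{a.s.}$$

By Jensen's inequality, $\mathbb E|x^{(t)}|^2\ge\frac12e^{c_0t/2}$ for large $t$. If $q=1/2$, every accepted multiplier equals $1+u$, so $x^{(t)}=\mathbb E[x^{(t)}\mid\mathcal A]$. This proves part 1.

*Step 4: Removing either ingredient.* Suppose every trial is accepted. Since $\mathbb E\|G\|^2=(1+2q|u|^2)\|g\|^2\le\|g\|^2/\theta$, conditionally on the past,

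$$\mathbb E\Big[\phi(x_{k+1})-\phi(y_k)+\tfrac{h_k}2\|G_k\|^2\Big]\le\gamma_k\big(\theta_{\rm m}+\gamma_k\lambda/2-\theta\big)\,\mathbb E\|G_k\|^2.$$

The right side is nonpositive for small $\lambda$. By (8), $\mathbb E\Phi_{k+1}\le\Phi_1\eta_{k+1}/\eta_1$. The steps are nondecreasing, so (9) gives part 2.

Without momentum, the iterates remain nonzero for small $\lambda$, and the acceptance decisions are the same as above. An accepted trial multiplies $\phi$ by at most $1-2\theta\gamma\lambda|\zeta|^2$. Step 2 gives part 3. ∎

**The variants in Remark 3.** Let $w$ be non-neutral and scale invariant, with $w(1,1)=1$. The proof of Theorem 1 supplies a nonreal $u$ for which $1+u$ and $1-u$ have different acceptance probabilities. Use this $u$ in the oracle above, with $q$ small. The accepted mean is nonreal and $\mathbb EX_1>0$, so Steps 1–3 give divergence in expectation.

For test (1) with $\theta=1/2$, take $q=1/2$ and assume (11). Define $u$ with $\theta+\gamma\lambda/2$ in place of $\theta$. By (17), exactly $1+u$ is accepted. These multipliers converge uniformly to $1-e^{i\pi/4}$ as $\lambda\downarrow0$. Lemma 3 therefore applies with common $\omega$ and $\kappa$, and gives almost-sure divergence.

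**Proof of Proposition 1.** We use [VG26, Theorem 4.1], which states the following. For $a\in(0,1)$, $0<\mu<L$ and $t\ge1$, there are a symmetric matrix $\mu I\preceq A\preceq LI$, a matrix $\tilde A$ with $\|(\tilde A-A)y\|\le a\|Ay\|$ for all $y$, and a point $y_1\ne0$, such that every sequence with $y_{j+1}\in y_1+\operatorname{span}\{\tilde Ay_1,\dots,\tilde Ay_j\}$ satisfies

$$\|y_{t+1}\|\ge\Big(\frac{K^\varsigma-1}{K^\varsigma+1}\Big)^t\|y_1\|,\qquad K=\frac{(1+a)L}{(1-a)\mu},\qquad\varsigma=\frac\pi{2(\pi-\arcsin a)}.$$

Take $a=(\rho-1)/(\rho+1)$, so that $K=\rho L/\mu$, and let $\phi(y)=\frac12\langle y,Ay\rangle$. At $y\ne0$, put $g=Ay$ and

$$v=\frac{\|g\|^2}{\langle g,\tilde Ay\rangle}\tilde Ay-g.$$

The angle between $g$ and $\tilde Ay$ is at most $\arcsin a$. Hence $v\perp g$ and $\|v\|^2\le a^2\|g\|^2/(1-a^2)$.

With $q=a/(1+a)$, return $(g+v)/(1-q)$ with probability $1-q$, and $-v/q$ otherwise. Return zero at $y=0$. This oracle is unbiased, and

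$$\mathbb E\|G\|^2=\frac{\|g\|^2+\|v\|^2}{1-q}+\frac{\|v\|^2}q\le\frac{1+a}{1-a}\|g\|^2=\rho\|g\|^2.$$

The second output is orthogonal to $g$ and is discarded. The first is a multiple of $\tilde Ay$, so the cited bound applies on every path. ∎

**Proof of Theorem 3.**

*Step 1: The schedule.* Here $h_k=1/(4L)$ and $\alpha_k^2=\eta_{k+1}/(4L)$. The sequence $\eta_k$ is nonincreasing and satisfies $\eta_k\ge\max\{\mu,E_k/R^2\}$. Hence $\alpha_k$ is nonincreasing, $\frac12\sqrt{\mu/L}\le\alpha_k\le\frac12$, and

$$E_{k+1}^{-1/2}-E_k^{-1/2}\ge\tfrac12\alpha_kE_{k+1}^{-1/2}\ge\big(4\sqrt{LR^2}\big)^{-1}.$$

These estimates give the bound on $N$. By monotonicity of $\alpha_k$,

$$\frac1\varrho\le\frac1{\Gamma_N}\sum_{j\ge0}(1-\alpha_N)^{j/2}\le\frac2{\alpha_N\Gamma_N}.$$

Since $E_{N+1}\ge E_N/2>\varepsilon/16$, we get $\varrho^2\ge\eta_{N+1}E_{N+1}/16\ge\varepsilon^2/(64D)^2$. This proves (12). The definitions also give

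$$\varrho\le r_k\le\Gamma_k,\qquad\sum_{k=1}^N\frac{r_k^2}{\Gamma_k^2}=1,\qquad\sum_{k=1}^N\frac1{r_k^2}=\frac1{\varrho^2}.\tag{18}$$

In particular, Lemma 2 applies at every iteration.

*Step 2: One-step bound.* Put $\xi_k=G_k-g_k=M_k+b_k$ and $B_k^2=\|g_k\|^2+r_k^2$. Smoothness gives $\phi(x_{k+1})-\phi(y_k)\le(\|\xi_k\|^2-\|g_k\|^2)/(2L)$. Substituting this and $\|G_k\|^2\le2\|g_k\|^2+2\|\xi_k\|^2$ into (8) yields

$$\Phi_{k+1}\le(1-\alpha_k)\Phi_k-\frac{\|g_k\|^2}{4L}+\frac{3\|\xi_k\|^2}{4L}-\alpha_k\langle\xi_k,d_k\rangle.\tag{19}$$

Suppose $\Phi_k\le8E_k$. In (7), use

$$\phi(y_k)-\phi^\star\ge\frac{\|g_k\|^2}{2L},\qquad\alpha_k\langle g_k,d_k\rangle\le\frac{\|g_k\|^2}{4L}+\frac{\eta_{k+1}}4\|d_k\|^2.$$

This gives $\|g_k\|^2+4L^2\alpha_k^2\|d_k\|^2\le32\Gamma_k^2$. Thus $B_k^2\le33\Gamma_k^2$ and $L\alpha_k\|d_k\|\le3\Gamma_k$.

Lemma 2 gives $\|b_k\|\le0.016B_k^2/\Gamma_k$. Writing $\mathbb E_k$ for expectation given the history before iteration $k$, we obtain

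$$\alpha_k\|d_k\|\|b_k\|\le\frac{0.048B_k^2}L,\qquad\|b_k\|^2\le0.01B_k^2,\qquad\mathbb E_k\|\xi_k\|^2\le2\big(\tfrac19+0.01\big)B_k^2\le\frac{B_k^2}4.$$

Since $\mathbb E_kM_k=0$ and $3/16+0.048<1/4$, inequality (19) implies

$$\mathbb E_k\Phi_{k+1}\le(1-\alpha_k)\Phi_k+\frac{r_k^2}{4L}\qquad\text{on }\{\Phi_k\le8E_k\}.\tag{20}$$

*Step 3: Stopping and counting.* Let $\Psi_k=\Phi_k/E_k$, so that $\Psi_1\le1$. Let $\tau$ be the first index with $\Psi_\tau>8$. Divide (20) by $E_{k+1}=\Gamma_k^2/L$ and sum up to $\tau$. By (18),

$$\mathbb E\Psi_{\min\{\tau,N+1\}}\le1+\frac14\sum_{k=1}^N\frac{r_k^2}{\Gamma_k^2}=\frac54.$$

Hence $\mathbb P\{\tau\le N+1\}\le5/32<1/6$. Outside this event, $\phi(x_{N+1})-\phi^\star\le8E_{N+1}\le\varepsilon$.

For every $\sigma>0$ we have $w_r\ge\min\{1,r^2/\sigma^2\}\,w_\sigma$. Lemma 2 and (18) therefore give

$$\mathbb ET\le\frac{11}{\bar w(\sigma)}\sum_{k=1}^N\Big(1+\frac{\sigma^2}{r_k^2}\Big)=\frac{11}{\bar w(\sigma)}\Big(N+\frac{\sigma^2}{\varrho^2}\Big).\qquad∎$$

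**Proof of Theorem 4.** Take $x_1=0$. The hypothesis gives $\mu\le\varepsilon/D^2\le L/1000$. Throughout, $o(1)$ refers to $n\to\infty$ with the budgets fixed.

*Part 1, Step 1: The instance.* Rescale so that $D=1$. Let $K\ge1$ be the largest integer with $512K^2\varepsilon<L$. Put $\Delta=1/(8K^{3/2})$ and $\chi=\Delta/4$. For a uniformly random orthonormal family $v_1,\dots,v_K$, define

$$F_j(x)=\max\Big\{\|x\|-1,\ \max_{i\le\min\{j,K\}}\big(\langle v_i,x\rangle-i\Delta\big)\Big\},$$

$$\psi_j(x)=\frac{L\chi}2\min_u\Big\{F_j(u)+\frac{\|u-x\|^2}{2\chi}\Big\}.$$

Each $F_j$ is convex and $1$-Lipschitz. The minimum defining $\psi_j(x)$ is therefore attained within distance $\chi$ of $x$, and lies in $[F_j(x)-\chi/2,F_j(x)]$.

The function $\psi_K$ is convex and $L/2$-smooth. Its minimizers are those of $F_K$, and they lie in the unit ball because $F_K(0)<0$. Hence $\phi=\psi_K+\frac\mu2\|\cdot\|^2$ satisfies Assumption 1. Every $\varepsilon$-minimizer of $\phi$ is a $2\varepsilon$-minimizer of $\psi_K$.

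With probability $p$, a gradient call is *informative* and returns $\nabla\phi$ exactly. Otherwise it adds $\mathcal N(0,\Lambda^2I)$ noise, with $\Lambda=n$.

*Part 1, Step 2: Simulation.* Consider a simulated run with exact function values. It answers the $j$th informative call by $\nabla\psi_j(x)+\mu x$, and every other gradient call by $\mu x+\mathcal N(0,\Lambda^2I)$.

The value $\phi(x)$ depends only on $\|x\|$ and the numbers $\langle v_i,x\rangle$. Before the $j$th informative answer, the simulation thus depends on $v_j$ only through scalar queries. Given the other vectors, $v_j$ is uniform on the unit sphere of a subspace of dimension $n-K+1$. By Lemma 4 and a union bound, with probability $1-o(1)$,

$$|\langle v_j,x\rangle|\le\Delta\|x\|/8\tag{21}$$

for every $j\le K$ and every query or output $x$ produced before the $j$th informative answer.

On this event, let $x$ be the point of the $j$th informative call, and let $i>j$. Then

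$$F_j(x)\ge\langle v_i,x\rangle-i\Delta+\Delta/2.$$

To see this, use the $j$th affine piece if $\|x\|\le2$, and the piece $\|x\|-1$ otherwise. It follows that $F_K=F_j$ within distance $\chi$ of $x$. Since $F_K\ge F_j$ everywhere, their proximal points at $x$ agree, and $\nabla\psi_j(x)=\nabla\psi_K(x)$.

The informative answers are therefore correct on this event. Because $\|\nabla\psi_K\|\le L\chi/2$, each remaining answer is within $L\chi/\Lambda$ of its true law in total variation. The simulated and true runs can thus be coupled to agree with probability $1-o(1)$.

*Part 1, Step 3: The gap.* If there are fewer than $K$ informative calls, (21) gives $F_K(x)\ge-K\Delta-\Delta/4$ at the output. At the point $-\sum_iv_i/(2\sqrt K)$, the value of $F_K$ is at most $-1/(2\sqrt K)$. The output therefore satisfies

$$\psi_K(x)-\min\psi_K\ge\frac{L\chi}2\Big(\frac1{2\sqrt K}-2K\Delta\Big)=\frac L{256K^2}>2\varepsilon.$$

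Letting $n\to\infty$ gives $2/3\le\mathbb P\{\operatorname{Bin}(T,p)\ge K\}\le Tp/K$.

*Part 2.* Let $\lambda=32\varepsilon/D^2\in[\mu,L]$ and $v\sim\mathcal N(0,I/n)$. Take

$$\phi(x)=\tfrac\lambda2\|x\|^2-s\langle v,x\rangle,\qquad\text{so that}\qquad\phi(x)-\phi^\star=4\varepsilon\|2x/D-v\|^2.\tag{22}$$

The minimizer $Dv/2$ has norm at most $R$ with probability $1-o(1)$.

At call $t$, use the error $\frac12V_tZ_t\mathbf 1\{\|Z_t\|\le2\}$, with independent $V_t\sim V$ and $Z_t\sim\mathcal N(0,I/n)$. This oracle belongs to the class. Dropping the indicators changes the run with probability $o(1)$.

Give the method all $V_t$ and $Y_t=sv-V_tZ_t/2$, $t\le T$, in advance. These determine every gradient answer $\lambda x-Y_t$. Put $J=\sum_t4s^2/V_t^2$. When $J<\infty$, Gaussian conditioning gives

$$v=\bar v+(1+J)^{-1/2}v',$$

where $\bar v$ is known and $v'\sim\mathcal N(0,I/n)$ is independent of the revealed data.

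Each function value is now a scalar query to $v'$. Add $\bar v$ and the output $x$ as two further queries. On $\{J<1\}$, Lemma 4 gives, in probability,

$$\|2x/D-v\|^2\ge\frac{\|v'\|^2-\|\Pi v'\|^2}{1+J}\ge\frac12-o(1).$$

By (22), the method then fails. Consequently,

$$\frac23\le\mathbb P\{J\ge1\}\le T\,\mathbb E\min\Big\{1,\frac{4s^2}{V^2}\Big\}\le8T\,\mathbb E\frac{s^2}{s^2+V^2}.$$

*Part 3.* Use (22) in one dimension with $v=\pm1$, and add $\mathcal N(0,\sigma^2/(9p^2))$ noise. For a standard normal $Z$, the function $p\mapsto\mathbb P\{|Z|\le3p\}$ is concave, vanishes at zero and exceeds $1/2$ at $p=1/2$. Thus $\mathbb P\{W\le\sigma\}\ge p$.

The two objectives have disjoint sets of $\varepsilon$-minimizers, so their transcripts must be at total variation distance at least $1/3$. Each call contributes $18s^2p^2/\sigma^2$ to the Kullback–Leibler divergence. Pinsker's inequality gives $T\ge\sigma^2/(81s^2p^2)$. ∎
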